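# Flows over Time: The Limits of Subdividing Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hall and Schilling introduced rate-dependent flows over time and suggested that a similar model might arise from cutting every edge of an inflow-dependent network into $N$ pieces and letting $N$ grow. We compare the optimal time horizons of the two models for convex transit time functions, with storage of flow allowed. For $k\ge 2$ commodities they need not converge: the subdivided model can be slower by a factor arbitrarily close to $k$ for every $N$, and so can the heuristic of Hall and Schilling. For the subdivided model this factor is tight against rate-dependent flows that stay feasible when commodities are removed. Conversely, we determine for every $N$ the largest factor by which the subdivided model can carry more flow. For one commodity the horizons do converge, and the worst-case relative error is $(1/4+o(1))\ln N/N$.

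## 1 Introduction

In the flows over time of Ford and Fulkerson [8], every edge has a constant transit time. The quickest multicommodity flow problem then has an FPTAS if flow may be stored at nodes [7]. On a road, however, the transit time grows with the traffic. In the *inflow-dependent* model [2, 13] it is fixed by the flow rate at the moment of entry. This model also has an FPTAS with storage [10], but flow no longer interacts with other flow once it is on an edge.

Hall and Schilling [11] therefore proposed the *rate-dependent* model, which ties speed to flow rate at every point of an edge. They gave an LP-based heuristic for it and asked for approximation algorithms. In a note in their Section 3.1 they also suggested another route to such a model: split each edge of an older model into many short edges and study the limit. If this reproduced the rate-dependent optimum, one could approximate that optimum by running the FPTAS of [10] on the subdivided network. We show how far this works for inflow-dependent transit times.

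The closest earlier work we know is by Carey and Ge [1]. They subdivide a single link with load-dependent travel times and given inflow, and obtain the kinematic wave model in the limit. Sering, Vargas Koch and Ziemke [17] prove convergence of packet routing to flows with queues. Neither paper compares quickest flows. Our convergence rates have analogues in analysis, namely $N^{-1/2}$ for the implicit Euler scheme [4] and $\varepsilon\ln(1/\varepsilon)$ for vanishing viscosity with uniformly convex Hamiltonians [3, 16]. Those results do not cover flows that wait, overtake or belong to several commodities, and we do not use them.

**Contributions, Outline of the Paper.** We allow storage at nodes and use the unbounded feasibility regions that [11] uses in its experiments. Let $T_N$ be the optimal horizon after cutting each edge into $N$ pieces, and let $R$ be the rate-dependent optimum. Let $\bar R\ge R$ be the optimum over *robust* rate-dependent flows, which remain feasible when commodities are removed. For convex transit time functions and $k$ commodities we prove

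$$\bar R/\gamma_N\;\le\; T_N\;\le\; k\,\bar R,\qquad\text{where }\ \gamma_N=1+\frac{\ln N}{4N}+O(1/N),$$

and we construct examples for both sides. Definitions are in Section 2.

Section 3 shows that the factor $k$ cannot be improved, however large $N$ is. The same example shows that the heuristic of [11] has approximation ratio at least $k$, and $\Omega(\log n/\log\log n)$ on graphs with $n$ nodes, at every level of discretization.

Section 4 proves the left inequality. We show that the subdivided model carries at most $\gamma_N$ times as much flow, and that this constant is exact for each $N$.

Section 5 shows that an error of order $\ln N/N$ already occurs on a single edge with Greenshields' function, and that the constant $1/4$ is optimal for time horizons too. If only $q\,\tau(q)$ is required to be convex, the worst-case error for one commodity is $\Theta(N^{-1/2})$.

Section 6 asks whether storage at the new nodes distorts the comparison. It does not if the transit times are positive and strictly increasing and the capacities are too large to bind.

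## 2 Preliminaries

We are given a directed graph $G=(V,E)$ and a set $K$ of $k$ commodities with sources $s_i$, sinks $t_i$ and demands $d_i>0$. Sources have no incoming edges and sinks no outgoing edges. Edge $e$ has a capacity $u_e\in(0,\infty)$ and a continuous nondecreasing function $\tau_e:[0,u_e]\to[0,\infty)$. Put

$$c_e(q):=q\,\tau_e(q),\qquad \sigma_e(x):=\max_{0\le q\le u_e}\bigl(qx-c_e(q)\bigr).$$

We always assume that $c_e$ is convex. An instance is called *convex* if every $\tau_e$ is convex as well, which is the convexity assumption of [11]. The function $\sigma_e$ is convex, nondecreasing and zero for $x\le0$. In particular,

$$\gamma\,\sigma_e(x)\le\sigma_e(\gamma x)\qquad\text{for }\gamma\ge1.\tag{2.1}$$

**2.1 Inflow-Dependent Transit Times.** A flow with horizon $T$ consists of measurable inflow rates $f_{e,i}:[0,T)\to[0,\infty)$ with $f_e:=\sum_i f_{e,i}\le u_e$. Flow entering $e$ at time $\theta$ arrives at time $\theta+\tau_e(f_e(\theta))$. At intermediate nodes, the cumulative departures of a commodity never exceed its cumulative arrivals. By time $T$ all demands are delivered and the network is empty.

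The network $G_N$ replaces each edge $e$ by a path of $N$ *pieces*, each with capacity $u_e$ and transit time function $\tau_e/N$. We write $T_N$ for the infimum of the feasible horizons in $G_N$.

**2.2 Rate-Dependent Flows.** Let $D_{e,i}(\theta,p)$ be the amount of commodity $i$ that has passed position $p\in[0,1]$ of $e$ by time $\theta$. It is nondecreasing in $\theta$ and nonincreasing in $p$. It is zero for $\theta\le0$ and independent of $(\theta,p)$ for $\theta\ge T$. Nodes and demands are treated as above.

We require $D_{e,i}$ to be Lipschitz and read all conditions on derivatives almost everywhere. This replaces the differentiability requirement of [11], whose own flows change pace abruptly at crossing nodes. The *rate* is $f_{e,i}:=\partial_\theta D_{e,i}$ and the *density* is $\rho_{e,i}:=-\partial_pD_{e,i}$. Omitting the index $i$ means summing over $K$.

The pace (time per distance) is $\rho_e/f_e$, and the feasibility region asks that it be at least $\tau_e(f_e)$. Thus a flow is *feasible* if

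$$\sum_{i\in S}f_{e,i}\le u_e\quad\text{and}\quad\sum_{i\in S}\rho_{e,i}\ge c_e\Bigl(\sum_{i\in S}f_{e,i}\Bigr)\tag{2.2}$$

holds for $S=K$. We call it *robust* if (2.2) holds for every $S\subseteq K$. The infima of the horizons of feasible and of robust flows are $R$ and $\bar R$. They coincide for $k=1$.

**2.3 A Single Commodity.** The following lemma adapts the cut argument of [8]. Its temporally repeated flows are those of [13, 14].

**Lemma 2.1.** *If $k=1$, then $T_N\le R$ for all $N$. If moreover $G$ is a single edge, then $R=\min_{0<q\le u}\,(d/q+\tau(q))$.*

*Proof.* Take a feasible rate-dependent flow with horizon $T$. Along the segment from $(a,0)$ to $(b,1)$, the derivative of $D_e$ is $(b-a)f_e-\rho_e\le\sigma_e(b-a)$. Hence
$$D_e(b,1)-D_e(a,0)\le\sigma_e(b-a)$$
for almost all $a,b$, and by continuity for all. On a single edge this gives $d\le\sigma(T)$, so $T\ge d/q+\tau(q)$ for some $q$. Sending at constant rate $q$ and pace $\tau(q)$ attains this horizon.

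In general, let $\pi\in\mathbb R^V$ with $\pi_s=0$ and $\pi_t=T$. Adding the conservation constraints of all nodes $v$ at the times $\pi_v$ gives
$$d\le\sum_{e=(v,w)}\bigl(D_e(\pi_w,1)-D_e(\pi_v,0)\bigr)\le\max_{0\le x\le u}\sum_{e=(v,w)}\bigl(x_e(\pi_w-\pi_v)-c_e(x_e)\bigr).$$
By the minimax theorem, one vector $x$ achieves at least $d$ for all $\pi$. It must be a static $s$-$t$-flow, and its value $|x|$ satisfies $T|x|-\sum_ec_e(x_e)\ge d$. Decompose $x$ into paths and discard cycles. With $\tau_P:=\sum_{e\in P}\tau_e(x_e)$ we get $\sum_Px_P(T-\tau_P)\ge d$.

Feed each path with $\tau_P<T$ at rate $x_P$ during $[0,T-\tau_P)$, and allot the time $\tau_e(x_e)/N$ to each piece of $e$. Inflow rates never exceed $x_e$, so flow is never late, and it waits if it is early. At least $d$ units arrive by time $T$, and any surplus can be removed by scaling down the rates. ♢

## 3 No Convergence for Several Commodities

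An inflow-dependent edge offers only one transit time at each moment, so slow and fast traffic must take turns entering it. Subdivision does not change this. In the rate-dependent model, a thin fast stream can pass a thick slow one almost for free. We exploit this on $k$ scales at once. Geometrically separated scales are also the idea behind the job shop lower bound of Feige and Scheideler [6].

**Theorem 3.1.** *Every instance satisfies $T_N\le k\bar R$. For all $k\ge2$ and $\varepsilon>0$ there is a convex instance on an acyclic graph with*
$$T_N\ge(k-\varepsilon)\,\bar R\qquad\text{for all }N.$$
*There is also one with $2^{O(k\log k)}$ nodes and $T_N\ge k\bar R/8$ for all $N$. Both lower bounds also hold for the horizon found by the heuristic of [11], for any number of levels, any number of bow edges and any subdivision.*

*Proof.* In a robust flow each commodity is feasible on its own. Applying Lemma 2.1 and sending the commodities one after another gives $T_N\le k\bar R$.

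*The instance.* Fix integers $b\ge2$ and $r\ge1$, and put $B:=b^r$ and $M:=B^{k-1}$. Take $M$ *road edges* with $\tau(q)=q^r$, and connect the head of each to the tail of the next by a *free edge* with $\tau=0$. All capacities are 1.

For commodity $i\in\{0,\dots,k-1\}$, partition the road edges into blocks of $B^i$ consecutive ones. Add free edges from $s_i$ to the first node of each block, and from the last node of each block to $t_i$. Every $s_i$-$t_i$-path then contains at least $B^i$ road edges. The demand is $b^{-i}$ per block, that is, $d_i:=Mb^{-i}B^{-i}$.

*A robust flow.* Let $\eta:=b/(b-1)$ and $\lambda\ge1$. Commodity $i$ enters each of its blocks at rate $q_i:=b^{-i}/(\eta\lambda)$ during $[0,\eta\lambda)$ and leaves at the end of the block. Its pace is $\eta(\eta q_i)^r=\eta\lambda^{-r}B^{-i}$ on road edges and 0 on free edges.

Consider any set of commodities present at some point of an edge, and let $i$ be its smallest member. The total rate of the set is at most $\eta q_i\le1$. On a road edge, commodity $i$ alone has density $(\eta q_i)^{r+1}=c(\eta q_i)$. So (2.2) holds for every set, and
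$$\bar R\le\eta\,(\lambda+\lambda^{-r}).\tag{3.3}$$

*Flows in $G_N$.* Take a flow with horizon $T$. On the pairs $(a,\theta)$, where $a$ is a piece of a road edge, consider the measures $d\nu_i:=f_{a,i}(\theta)\,d\theta/N$ and the function $q:=f_a(\theta)$. Then
$$\int d\nu_i\ge Mb^{-i},\qquad\int q^r\,d\nu_i\le d_iT,\qquad\sum_i\int q^{-1}\,d\nu_i\le MT.\tag{3.4}$$
The first inequality holds because every unit of commodity $i$ traverses at least $B^i$ road edges. The second integral is the total time that commodity $i$ spends on road edges, and at most $d_i$ units are under way at any moment. The third inequality follows from $\sum_if_{a,i}/f_a=1$ wherever $f_a>0$.

Choose $i$ with $\int q^{-1}d\nu_i\le MT/k$. Hölder's inequality gives
$$(Mb^{-i})^{r+1}\le\Bigl(\int q^r\,d\nu_i\Bigr)\Bigl(\int q^{-1}\,d\nu_i\Bigr)^r\le(Mb^{-i})^{r+1}\,\frac{T^{r+1}}{k^r}.$$
Hence $T\ge k^{r/(r+1)}$. Take $\lambda>1$ close to 1, and then $b$ and $r$ large. With (3.3) this gives the ratio $k-\varepsilon$. For $\lambda=1$, $b=2$ and $r=\lceil\log_2k\rceil$ we get $\bar R\le4$ and $T\ge k/2$.

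*The heuristic.* It computes a static flow $x$ in a diamond graph with time step $\Delta$ [11, Section 5.3]. An edge $a$ of this graph represents a parallelogram in time and space. The parallelogram has duration $\Delta$ and covers a fraction $\ell_a$ of an original edge $e$. If the capacity of $a$ is $\Delta q_a$, then its pace is at least $\tau_e(q_a)$.

The coupling constraints (5.8) of [11] imply that the values $x_a/(\Delta q_a)$ of the parallelograms containing any given point sum to at most 1. Integrating over $[0,T)\times[0,1]$ gives $\sum_a\ell_ax_a/q_a\le T$ for each road edge. So (3.4) holds with $\nu_i(a):=\ell_ax_{a,i}$ and $q:=q_a$, and again $T\ge k^{r/(r+1)}$. ♢

**Remark.** Since $R\le\bar R$, the lower bounds apply to the model of [11] without robustness. The upper bound does not. Take the graph above for $k=2$, but with $\tau=1$ on its $B$ road edges. Let commodity 0 enter each road edge at rate $1/2$ during $[0,3)$ with pace 2. During $[2,3)$, commodity 1 can then cross the whole road at rate $1/2$ with pace 0, because the average pace is 1. For these demands $R\le5$, whereas $T_N\ge B$. Robustness forbids such travel above free flow speed, so Theorem 3.1 does not rest on this effect.

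## 4 The Speed-up through Subdivision

Define $\alpha_0:=0$, and for $j\ge1$ let $\alpha_j>0$ solve $\alpha_j-1/\alpha_j=\alpha_{j-1}$. Put
$$\gamma_N:=2N/\alpha_N^2 .$$
For example, $\gamma_1=2$, $\gamma_2\approx1.528$ and $\gamma_3\approx1.367$. Squaring the recursion gives
$$\alpha_j^2-\alpha_{j-1}^2=2-\alpha_j^{-2}\in[1,2).\tag{4.5}$$
Summing (4.5) gives $\alpha_j^2\ge j$, then $\alpha_j^2=2j-O(\ln 2j)$, and finally $\alpha_N^2=2N-\frac12\ln N+O(1)$. Thus $\gamma_N=1+\frac{\ln N}{4N}+O(1/N)$.

**Theorem 4.1.** *Suppose that the demands $d_i$, $i\in K$, can be sent in $G_N$ within time $T$.*

*(a) If the instance is convex, a robust rate-dependent flow sends the demands $d_i/\gamma_N$ within time $T$. For no $N$ can $\gamma_N$ be replaced here by a smaller constant.*

*(b) If the instance is convex, then $\bar R\le\gamma_NT$.*

*(c) If only the functions $c_e$ are convex, then $\bar R\le(1+5/\sqrt N)\,T$.*

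We first reduce the theorem to a single edge, then solve the linear edge exactly, and finally combine the two steps.

**4.1 Reduction to a Single Edge.** Suppose that each infinitesimal unit of flow must cross $e$ within a *window*, given by a release time and a deadline. The next lemma is the analogue of Horn's condition for preemptive scheduling [12]. Its proof uses the Lax–Hopf formula (see [5]) and the standard comparison principle for it, which we prove in the form needed.

**Lemma 4.1.** *Let $\nu_i$, $i\in K$, be finite measures on the windows in $[0,T]$. Suppose that for all $a\le b$ the total mass of the windows contained in $[a,b]$ is at most $\sigma_e(b-a)$. Then there is a robust flow on $e$ such that, for all $i$ and $\theta$,*
$$D_{e,i}(\theta,0)\le\nu_i(\text{release}\le\theta),\qquad D_{e,i}(\theta,1)\ge\nu_i(\text{deadline}\le\theta).$$

*Proof.* We drop the index $e$ and first assume that there are finitely many deadlines. Split the flow into classes $j=1,2,\dots$, each with one commodity and one deadline $b_j$, where $b_1\le b_2\le\cdots$. Let $m_j$ be the total mass of the classes $1,\dots,j$, and let $A_j(a)$ be the part of it released strictly before $a$. Define
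$$\sigma^p(x):=\max_{0\le q\le u}\bigl(qx-p\,c(q)\bigr),\qquad W_j(\theta,p):=\min_{a\in\mathbb R}\bigl(A_j(a)+\sigma^p(\theta-a)\bigr),$$
and $A_0=W_0=0$. Since $A_j$ is nondecreasing, left-continuous and zero for $a\le 0$, the minimum is attained at some $a\le\theta$. The function $W_j$ vanishes for $\theta\le0$ and has Lipschitz constants $u$ in $\theta$ and $c(u)$ in $p$. We let $W_j-W_{j-1}$ be the flow of class $j$, and write $E:=A_j-A_{j-1}$, a nondecreasing function.

*Monotonicity.* Let $\theta\le\theta'$ and $p\ge p'$. The right derivative of $\sigma^p$ at $x$ is the largest maximizing $q$, which is nondecreasing in $x$ and nonincreasing in $p$. So $h(a):=\sigma^{p'}(\theta'-a)-\sigma^p(\theta-a)$ is nonincreasing. With $F(a):=A_{j-1}(a)+\sigma^p(\theta-a)$ we have
$$\min(F+E)+\min(F+h)\le\min F+\min(F+E+h).$$
Indeed, if $a$ and $a'$ are the minimizers on the right, insert $\min\{a,a'\}$ and $\max\{a,a'\}$ on the left. The inequality says that $W_j-W_{j-1}$ is at least as large at $(\theta',p')$ as at $(\theta,p)$.

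*Windows.* Inserting a minimizer $a\le\theta$ for $W_{j-1}$ into the formula for $W_j$ gives $W_j-W_{j-1}\le E(\theta)$. So release times are respected. By hypothesis, $m_j-A_j(a)\le\sigma(b_j-a)$ for all $a$. Hence $W_j(\theta,p)=m_j$ for $\theta\ge b_j$. Since $b_{j-1}\le b_j$, class $j$ has arrived by its deadline.

*Robustness.* Let $W_j$ be differentiable at $(\theta,p)$, where $0<p<1$, and let $a$ be a minimizer there. The convex function $(\theta',p')\mapsto A_j(a)+\sigma^{p'}(\theta'-a)$ touches $W_j$ from above at this point. So $\nabla W_j$ is one of its subgradients, that is, a convex combination of vectors $(q,-c(q))$ with maximizing $q$. The maximizers form an interval on which $c$ is affine. Therefore $\nabla W_j=(q_j,-c(q_j))$ for some $q_j\in[0,u]$.

Monotonicity gives $0=q_0\le q_1\le q_2\le\cdots$. Class $j$ has rate $q_j-q_{j-1}$ and density $c(q_j)-c(q_{j-1})$. As $c$ is convex, its increments over disjoint intervals of total length $q$ sum to at least $c(q)$. This proves (2.2) for every set of classes.

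For arbitrary deadlines, round them up to multiples of $T/L$, which preserves the hypothesis. The resulting flows are uniformly Lipschitz, so a subsequence converges uniformly as $L\to\infty$. The limit respects the original windows. It is robust because (2.2) confines the gradients to a closed convex set, a property that survives uniform limits. ♢

A *timetable* for $e$ is a finite measure on tuples $(\theta_0,\dots,\theta_N)$ with the following property. For each $j<N$, the coordinate $\theta_j$ has a Lebesgue density $f_j\le u_e$, and almost everywhere
$$\theta_{j+1}\ge\theta_j+\tau_e(f_j(\theta_j))/N .$$
A timetable defines a flow through the pieces of $e$. Conversely, every flow in $G_N$ yields a timetable: at each inner node, match the arrivals and departures of each commodity in chronological order, and compose these couplings.

Since $\tau_e$ is nondecreasing, any part of a timetable is again a timetable. Let $V_e(\beta)$ be the supremum of the masses of timetables contained in $[0,\beta]$.

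**Corollary 4.1.** *Let $\gamma,\kappa\ge1$ and suppose that $V_e(\beta)\le\gamma\,\sigma_e(\kappa\beta)$ for all $e$ and $\beta\ge0$. If the demands $d_i$ can be sent in $G_N$ within time $T$, then a robust flow sends the demands $d_i/\gamma$ within time $\kappa T$.*

*Proof.* Divide all amounts by $\gamma$, and give the tuple $(\theta_0,\dots,\theta_N)$ the window $[\kappa\theta_0,\kappa\theta_N]$. Lemma 4.1 applies to each edge. Compared with the rescaled flow, cumulative departures from a node can only decrease and cumulative arrivals can only increase. So flow conservation holds. ♢

**4.2 The Linear Edge.**

**Lemma 4.2.** *Let $\nu$ be a finite measure on tuples $0\le\theta_0\le\dots\le\theta_N\le\beta$. Suppose that for $j<N$ the coordinate $\theta_j$ has a density $f_j$, and that $\theta_{j+1}-\theta_j\ge f_j(\theta_j)$ almost everywhere. Then the mass of $\nu$ is at most $\beta^2/(2\alpha_N^2)$, and this value is attained.*

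*Proof.* By scaling we may assume $\beta=\alpha_N$, so the claimed optimum is $1/2$. Let $z_j:=\beta-\theta_{N-j}$ be the time remaining with $j$ pieces to go. For $j\ge1$ let $g_j$ be its density. The constraint reads $z_j-z_{j-1}\ge g_j(z_j)$.

To attain the bound, give $\lambda\in[0,1]$ the measure $\lambda\,d\lambda$ and put $z_j:=\alpha_j\lambda$. Then $g_j(z_j)=\lambda/\alpha_j=z_j-z_{j-1}$.

For the upper bound we construct a dual solution. Let $a_j:=\alpha_j\alpha_{j-1}=\alpha_j^2-1$. Then $a_1=0$, and $a_{j+1}\ge a_j+1$ by (4.5). Take independent random variables $Y_2,\dots,Y_N$ on $[0,1]$ with $\Pr[Y_j\le\lambda]=\lambda^{a_j}$. For $1\le j<N$, let $\Phi_j$ be the distribution function of the product $Y_{j+1}\cdots Y_N$ and let $\psi_j$ be its density. Put $\Phi_0:=1$ and $\Phi_N:=0$. On $(0,1)$ we have
$$\psi_{N-1}(\lambda)=a_N\lambda^{a_N-1},\qquad \psi_{j-1}(\lambda)=a_j\lambda^{a_j-1}\int_\lambda^1\psi_j(x)\,x^{-a_j}\,dx\quad(2\le j<N),$$
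and
$$\Phi_{j-1}(\lambda)-\Phi_j(\lambda)=\lambda\,\psi_{j-1}(\lambda)/a_j\qquad(2\le j\le N).\tag{4.6}$$

The integral of a log-concave function is log-concave in either limit of integration [15]. By downward induction, $\psi_j(\lambda)\lambda^{1-a_{j+1}}$ is log-concave on $(0,1)$: the integrand above is this function times the power $x^{a_{j+1}-a_j-1}$, whose exponent is nonnegative. Since $a_{j+1}\ge1$, each $\psi_j$ is log-concave too.

Put $\phi_0:=1$ and $\phi_j(z):=\Phi_j(z/\alpha_j)$ for $j\ge1$. With $\lambda:=z/\alpha_j$, define
$$y_j(z):=\frac{\lambda}{\alpha_j}\bigl(\Phi_{j-1}(\lambda)-\Phi_j(\lambda)\bigr)\ \text{ if }\lambda<1,\qquad y_j(z):=0\ \text{ otherwise}.$$
We claim that for $1\le j\le N$ and $0<s\le z<\alpha_N$,
$$s\,G(s)\le y_j(z),\qquad\text{where }G(s):=\phi_{j-1}(z-s)-\phi_j(z).\tag{4.7}$$

If $\lambda\ge1$, then $\phi_j(z)=1$ and $G\le0$. If $\lambda<1$ and $j=1$, then $G$ is a nonnegative constant and $s\le z=\lambda$. In the remaining case, $G(s)$ is, where positive, the integral of a log-concave density from a fixed point to $z-s$. So $sG(s)$ is log-concave where it is positive. At $s^*:=\lambda/\alpha_j$ we have $z-s^*=\alpha_{j-1}\lambda$, and (4.6) gives
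$$G(s^*)=\lambda\,\psi_{j-1}(\lambda)/a_j=-s^*G'(s^*)>0 .$$
Thus $s^*$ is a stationary point of $sG(s)$, and hence a global maximum. Its value is $y_j(z)$, which proves (4.7).

For every tuple, the differences $\phi_{j-1}(z_{j-1})-\phi_j(z_j)$ sum to 1. We apply (4.7) with $s=z_j-z_{j-1}\ge g_j(z_j)$, where $g_j(z_j)>0$ holds $\nu$-almost everywhere. This gives
$$\int d\nu\le\sum_{j=1}^N\int\frac{y_j(z_j)}{g_j(z_j)}\,d\nu\le\sum_{j=1}^N\int_0^{\alpha_j}y_j(z)\,dz=\int_0^1\lambda\,(\Phi_0-\Phi_N)\,d\lambda=\frac12.\qquad ♢$$

**4.3 Proof of Theorem 4.1.** Fix an edge and a timetable of mass $m$ in $[0,\beta]$. If $\beta\le\tau(0)$, then $m=0$. So assume $\beta>\tau(0)$.

First let $\tau$ be convex. Let $q^*>0$ attain the maximum in $\sigma(\beta)$ and put $w:=\beta-\tau(q^*)$, so that $\sigma(\beta)=q^*w>0$. The function $\tau$ lies above the curve $\beta-q^*w/q$ and touches it at $q^*$. Being convex, it also lies above the tangent of the curve at this point:
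$$\tau(q)\ge\beta-2w+wq/q^*.$$
Replace $\theta_j$ by $\theta_j-j(\beta-2w)/N$ and multiply the measure by $w/(Nq^*)$. The result satisfies the hypothesis of Lemma 4.2 on the interval $[0,2w]$. Hence $mw/(Nq^*)\le2w^2/\alpha_N^2$, and with (2.1) we get
$$m\le\gamma_N\,\sigma(\beta)\le\sigma(\gamma_N\beta).$$
Corollary 4.1 now gives the bounds in (a) and (b).

For tightness, take one edge with $\tau(q)=q$ and capacity $N$, and let $T=1$. By Lemma 4.2, $G_N$ carries $N/(2\alpha_N^2)=\gamma_N/4$ units. A rate-dependent flow carries at most $\sigma(1)=1/4$.

For (c), put $h:=N^{-1/2}$, $\beta':=(1+h)\beta$ and $x_j:=\theta_j-j\beta'/N$. Then $x_0\ge0$ and $x_N\le-h\beta$. Let $\bar x_j$ be the point of $[-h\beta,0]$ closest to $x_j$. The differences $\bar x_j-\bar x_{j+1}$ sum to $h\beta$. Such a difference can be positive only if $-h\beta<x_j<\beta'/N$, and in that case
$$\bar x_j-\bar x_{j+1}\le\frac{\beta'-\tau(f_j(\theta_j))}{N}\le\frac{\sigma(\beta')}{Nf_j(\theta_j)}.$$
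Integrating and summing over $j$ gives $h\beta m\le(h\beta+\beta'/N)\,\sigma(\beta')$. By (2.1),
$$m\le(1+h+h^2)\,\sigma\bigl((1+h)\beta\bigr)\le\sigma\bigl((1+5h)\beta\bigr),$$
and Corollary 4.1 applies. ♢

## 5 Lower Bounds on the Convergence Error

For one commodity, Lemma 2.1 and Theorem 4.1 show that $T_N$ tends to $R$ from below. We now show that both error bounds have the right order. The logarithm is not special to linear functions: it appears whenever the transit time is smooth and increasing at an optimal rate below capacity.

**Theorem 5.1.** *Consider one commodity on one edge with convex $\tau$. Suppose that $d/q+\tau(q)$ is minimized at $q^*\in(0,u)$, that $\tau$ is $C^4$ near $q^*$, and that $\tau'(q^*)>0$. Then*
$$T_N\le R-\frac{q^*\,\tau'(q^*)^2}{2\,c''(q^*)}\cdot\frac{\ln N}{N}+O(1/N),$$
*where the hidden constant depends on the instance.*

*Proof.* Put $H(w):=\tau(1/w)$ and $w^*:=1/q^*$. For $q=1/w$ we have $H'(w)=-q^2\tau'(q)$ and $H''(w)=q^3c''(q)$. Choose a compact interval $J\subset(1/u,\infty)$ around $w^*$ on which $H$ is $C^4$ and $H''>0$.

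Using a smooth cutoff, choose a $C^2$ function $g$ supported in the interior of $J$ with $0\le g\le H'^2/(2H'')$ and equality on the right at $w^*$. Then $g(w^*)$ is the coefficient in the theorem. For $m\ge0$ define
$$\Psi_j(m,w):=mw+jH(w)-g(w)\ln j,\qquad Z_j(m):=\min_{w\in J}\Psi_j(m,w).$$
Fix a sufficiently large $j_0$. For $j\ge j_0$, the function $\Psi_j$ is strictly convex in $w$. So $Z_j$ is continuously differentiable, and $Z_j'(m)$ is the unique minimizer. We claim that there is a constant $C$ with
$$Z_{j-1}(m)\le Z_j(m)-H(Z_j'(m))+C\,j^{-2}\ln j\qquad\text{for all }j>j_0,\ m\ge0.\tag{5.8}$$

Let $w:=Z_j'(m)$ and note that $\Psi_{j-1}=\Psi_j-H+g\ln\frac j{j-1}$. If $g(w)=0$, evaluating this at $w$ proves (5.8). Otherwise $w$ lies in the support of $g$, so $\partial_w\Psi_j(m,w)=0$. With $\zeta:=H'(w)/(jH''(w))$ we have $w+\zeta\in J$, because $j_0$ is large. Taylor's formula gives, uniformly in $m$,
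$$\Psi_{j-1}(m,w+\zeta)=Z_j(m)-H(w)+\frac j2H''(w)\zeta^2-H'(w)\zeta+\frac{g(w)}j+O(j^{-2}\ln j).$$
The three terms before the error term sum to $\bigl(g-H'^2/(2H'')\bigr)(w)/j\le0$. This proves (5.8).

For $0\le j\le j_0$ put $z_j(m):=Z_{j_0}(m)-Z_{j_0}(0)+j\tau(u)$. For $j>j_0$ put
$$z_j(m):=Z_j(m)-Z_{j_0}(0)+j_0\tau(u)+C\sum_{l=j_0+1}^{j}l^{-2}\ln l .$$
Then $z_0\ge0$, and $z_j-z_{j-1}\ge H(z_j')$ for all $j\ge1$.

Let $T:=z_N(Nd)/N$. Give $m\in[0,Nd]$ the measure $dm/N$ and put $\theta_{N-j}:=T-z_j(m)/N$. The density of $\theta_{N-j}$ is $1/z_j'(m)$, so this is a timetable of mass $d$ in $[0,T]$. Since $z_N-Z_N$ is bounded independently of $N$,
$$T\le\Psi_N(Nd,w^*)/N+O(1/N)=R-g(w^*)\frac{\ln N}N+O(1/N).\qquad ♢$$

The theorem applies, for every demand, to Greenshields' function $\tau(q)=2/(1+\sqrt{1-q})$ with $u=1$. It also determines the constant in Theorem 4.1(b).

**Corollary 5.1.** *The supremum of $\bar R/T_N$ over all convex instances is $1+(1/4+o(1))\ln N/N$. The same holds for instances with one commodity and one edge.*

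*Proof.* The upper bound is Theorem 4.1(b). For the lower bound take $d=1$, $u=2$ and $\tau(q)=\max\{0,q-1+\varepsilon\}$ with arbitrarily small fixed $\varepsilon>0$. Then $q^*=1$ and $R=1+\varepsilon$, and the coefficient in Theorem 5.1 is $1/4$. ♢

Without convexity of $\tau$, convergence can be much slower.

**Theorem 5.2.** *Consider one commodity with $d=1$ on one edge with $u=2$ and $\tau(q)=\max\{0,1-1/q\}$. Then $c$ is convex, $R=1$, and $T_N\le1-1/(6\sqrt N)$ for all $N$.*

*Proof.* We have $c(q)=\max\{0,q-1\}$, and $R=1$ by Lemma 2.1. For $y\in[0,1]$ let $X_y$ be Poisson distributed with mean $N(1-y)$, and put $P_j(y):=\mathbb E\max\{0,N-j-X_y\}$. Differentiating the Poisson probabilities gives
$$P_j'(y)/N=P_j(y)-P_{j+1}(y)=\Pr[X_y<N-j].$$
Give $y$ the Lebesgue measure and put
$$\theta_j(y):=\frac y2+\frac{j+P_j(y)-P_0(0)}{2N}.$$
For $j<N$ we have $\theta_j'\in[1/2,1]$ and $N(\theta_{j+1}-\theta_j)=1-\theta_j'=\tau(1/\theta_j')$. So this is a timetable of mass 1. It starts at $\theta_0(0)=0$ and ends at $\theta_N(1)=1-P_0(0)/(2N)$. The sum defining $P_0(0)$ telescopes, and Stirling's bound gives
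$$P_0(0)/N=e^{-N}N^N/N!\ge1/(e\sqrt N).\qquad ♢$$

## 6 Storage at Nodes

The inner nodes of a subdivided edge are artificial, so one may object to storing flow at them. For constant transit times, forbidding storage can nearly double the optimal horizon [9]. For strictly increasing transit times and capacities that do not bind, it costs nothing: the sources can shape their outflow so that all later delays happen by themselves.

**Theorem 6.1.** *Let every $\tau_e$ be positive and strictly increasing, and let $T_N<T'\le\min_e\tau_e(u_e)/N$. Then all demands can be sent in $G_N$ within time $T'$ without storage at any intermediate node.*

For unbounded functions, such as those of Davidson or the Bureau of Public Roads, the upper bound on $T'$ only says that the function is not cut off too early.

*Proof.* We treat the pieces as edges, so we may assume $N=1$. For $s>\tau_e(0)$ let $Q_e(s):=\max\{q\le u_e:\tau_e(q)\le s\}$. This function is positive, continuous and nondecreasing, and $\tau_e(Q_e(s))=s$ for $s\le T'$.

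Take a flow with storage and horizon $T<T'$, and put $\kappa:=T'/T$. Divide $[0,T]$ into cells of length $\delta$. Let $x_{e,i}(a,b)$ be the amount of commodity $i$ that enters $e$ in cell $a$ and arrives in cell $b$. This flow has transit time at most $(b-a+1)\delta$, which bounds the total inflow rate at the moments when it enters. Therefore, summing over the nonzero terms,
$$\sum_{i,b}\frac{x_{e,i}(a,b)}{Q_e((b-a+1)\delta)}\le\delta\qquad\text{for all }e\text{ and }a.\tag{6.9}$$
All pairs that occur satisfy $(b-a+1)\delta>\tau_e(0)>0$. For small $\delta$ they thus satisfy $\kappa(b-a-1)\ge b-a+1$.

The values $x_{e,i}(a,b)$ form a static flow in a finite acyclic time-expanded graph with holdover edges. Decompose it into finitely many paths, which we call *packets*. A packet has a commodity, a mass $m$, edges $e_1,\dots,e_r$, and cells $a_1<b_1\le a_2<\dots\le a_r<b_r=:a_{r+1}$.

Let $I_a$ be cell $a$ after stretching time by $\kappa$. For each packet and each $l\le r$, reserve on $e_l$ a slot in $I_{a_l}$ of length $m/Q_{e_l}((b_l-a_l+1)\delta)$. By (6.9), the slots on each edge can be chosen with disjoint interiors.

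We now schedule each packet backwards from its sink. For $y\in[0,m]$ let $\theta_{r+1}(y)$ be the left end of $I_{a_{r+1}}$. For $l=r,\dots,1$, let $\theta_l(0)$ be the left end of the slot on $e_l$, and solve
$$\theta_l'(y)=\frac1{Q_{e_l}\bigl(\theta_{l+1}(y)-\theta_l(y)\bigr)}.$$
As long as $\theta_l$ is in its slot, the argument of $Q_{e_l}$ lies between $(b_l-a_l+1)\delta$ and $T'$. So the right-hand side is continuous, positive, and at most the slot length divided by $m$. By Peano's theorem a solution exists on $[0,m]$ and stays in the slot.

Let unit $y$ enter $e_l$ at time $\theta_l(y)$. No other flow uses the slot, so the inflow rate is $1/\theta_l'(y)$ and the transit time is exactly $\theta_{l+1}(y)-\theta_l(y)$. Thus each unit enters its next edge at the moment it arrives. ♢

## 7 Conclusion

For convex transit times and one commodity, subdividing inflow-dependent edges recovers the rate-dependent optimum with worst-case relative error $(1/4+o(1))\ln N/N$. For $k$ commodities it can miss the optimum by a factor arbitrarily close to $k$. The heuristic of [11] can miss it by the same factor, because its coupling constraints also charge each stream its share of the capacity available at its own pace. A constant-factor approximation algorithm for the rate-dependent model must therefore let fast and slow flow share an edge more closely, as the flows of Lemma 4.1 do.

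We have not treated bounded feasibility regions or the subdivision of load-dependent edges. It also remains open whether the gap $\Omega(\log n/\log\log n)$ between $T_N$ and $\bar R$ is the largest possible on $n$ nodes.
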